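# The Large-Degree Coupling Limit of Sensor Scheduling in Complex Networks with One Exchange per Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how strongly the nodes of a complex network may be coupled if the remote estimation error per node is to stay bounded as the network grows. The model is that of Duan et al. Linear nodes with system matrix $A$ are coupled through $\mu G$, here on directed graphs with in- and out-degrees at most $d$. A fraction $\phi$ of the sensors transmit to their nodes at each step, and each packet arrives with probability $\lambda$, where $0<\lambda\phi<1$. Neighboring sensors, and neighboring nodes, exchange messages of any size once per step. Let
$$\Lambda=d\mu^2\rho(G)^2\max_{w\in\mathbb Z_+}w(1-\lambda\phi)^w ,$$
with $\rho(G)>0$. For large $d$, the threshold is $\Lambda=1$. Above it by a fixed margin, there are networks on which every estimator and every noise-independent schedule, adaptive or not, has a per-node error growing at least as a power of the network size. Below it by a fixed margin, an almost blind random schedule keeps the error bounded on every network. The second statement needs $(1-\lambda)\rho(A)^2<1$, which is necessary, and a sensing condition that holds whenever the measurement matrix has full column rank. Under the same two conditions, a second exchange between nodes makes a coupling strength independent of $d$ tolerable.

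## 1 Introduction

In a large cyber-physical system, the estimate of one subsystem should not deteriorate merely because more subsystems are added. If the subsystems are coupled and their sensors share a few unreliable channels, this depends on a race: the coupling spreads disturbances, while communication spreads corrections.

Limits caused by packet loss are well understood without coupling. A single process has a critical loss rate [2], and forwarding all available data is the benchmark over networks of erasure links [3]. For independent processes that share channels, sufficient conditions for stable scheduling are given in [4], and a necessary and sufficient one in [5].

Limits caused by the speed of communication have been studied separately. Cone-shaped information constraints are treated in [6], and controllability and observability under such constraints in [7]. For a single plant, estimators that communicate once per sample are studied in [8,9]. For interconnected systems, [10] gives stability conditions for local estimators, and [11] gives performance guarantees for truncated controllers on graphs of subexponential growth. These works do not include scheduled lossy links.

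The closest work is that of Duan, He, Huang, Chen and Shi [1], who schedule $M$ out of $N$ sensors in a coupled network with maximum in-degree $d$. Their feasibility condition [1, Assumption 1] is
$$(1-\lambda)\rho(U)^{2\lceil N/M\rceil}<1,\qquad U^\top U=(1+\mu)A^\top A+d^2(\mu+\mu^2)G^\top G. \tag{1}$$
Take $U$ symmetric and $G\neq0$. For a fixed $\lambda<1$, condition (1) requires $\mu=O(d^{-2})$. For $\lambda=1$, it allows every $\mu$. The sensors in [1] exchange data once per step. The nodes, however, recompute their past estimates whenever a packet arrives, and the exchanges that this takes are not counted.

This paper determines how much coupling can be tolerated when the nodes are also held to one exchange per step. The criterion is a true mean-square error per node that is bounded over all graphs with in- and out-degrees at most $d$. Messages may have any size, and schedules may depend on past deliveries but not on the noises. The contributions are as follows:

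1. A lower bound is proved for all estimators and all such schedules. For large $d$, it rules out couplings above an explicit multiple of $d^{-1/2}$, even on lossless links, provided that $M/N$ is then bounded away from one.
2. Under a sensing condition and the necessary condition $(1-\lambda)\rho(A)^2<1$, the bound is attained as $d\to\infty$, including its constant. The order $d^{-2}$ in (1) can thus be raised to $d^{-1/2}$, and no further.
3. Under the same conditions, two exchanges between nodes tolerate a coupling independent of $d$, and every coupling if the links are lossless.

To the best of our knowledge, no converse of this kind is known for scheduled coupled networks. Its proof borrows two standard ideas: counting walks that avoid prescribed sets in an expander [12], and using a random graph as a sampler [13].

Section 2 sets up the problem, Section 3 states the results, Section 4 evaluates them on an example, and Section 5 concludes. The proofs are in the appendices.

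*Notations:* $\rho(\cdot)$ is the spectral radius, $\|\cdot\|_F$ the Frobenius norm, and $\mathbb Z_+$ the set of positive integers. The length of a shortest directed path from $j$ to $i$ is $\operatorname{dist}(j,i)$, which is infinite if there is no such path. For $0<\gamma<1$, let $\psi(\gamma)=\max_{w\in\mathbb Z_+}w\gamma^w$; this function is continuous. The letter $c$ denotes positive constants that may depend on the system parameters, including $d$ and $\mu$, but not on the graph, its size or the time.

## 2 Preliminaries and Problem Formulation

### 2.1 Distributed State Estimation

As in [1], the network and its sensors obey
$$x_{k+1,i}=Ax_{k,i}+\mu\sum_{j=1}^N a_{ij}Gx_{k,j}+\omega_{k,i},\qquad y_{k,i}=Cx_{k,i}+\nu_{k,i}. \tag{2}$$
Here $\mu>0$, $a_{ij}\in\{0,1\}$, $a_{ii}=0$, and $a_{ij}=1$ means that there is an edge from $j$ to $i$. The initial state is known and is taken to be zero. The noises are independent zero-mean Gaussian vectors, with covariances $\underline\sigma I\le Q_i\le\bar\sigma I$ and $R_i\le\bar\sigma I$ for fixed $\underline\sigma,\bar\sigma>0$.

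Let $\mathcal G_d$ be the set of finite graphs with in- and out-degrees at most $d$. Put $F=I\otimes A+\mu[a_{ij}]\otimes G$, and write $F^t_{ij}$ for block $(i,j)$ of $F^t$.

The upper bounds use the sensor filter of [1] with a common gain $K$:
$$\tilde x_k=F\tilde x_{k-1}+\iota_k,\qquad \iota_{k,i}=K\big(y_{k,i}-C(F\tilde x_{k-1})_i\big),\qquad \tilde x_0=0. \tag{3}$$

**Assumption 1.** There is a gain $K$ with $(I-KC)G=0$ and $\rho((I-KC)A)<1$.

If $C$ has full column rank, as in the examples of [1], any left inverse of $C$ is such a gain. The lower bounds do not use this assumption.

### 2.2 Problem of Interest

Fix $\lambda,\phi\in(0,1]$ with $\lambda\phi<1$, and let $M=\lceil\phi N\rceil$. An *$h$-exchange protocol* operates as follows at step $k$.

**Sensor network:** Sensor $i$ reads $y_{k,i}$ and the messages that its in-neighbors sent at step $k-1$. It then sends a message of its own.

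**Sensor-node links:** At most $M$ sensors send a packet to their own nodes. Each packet is delivered independently with probability $\lambda$, and arrives at step $k+1$.

**Node network:** After the packets of step $k-1$ have arrived, the nodes perform $h$ rounds of exchange along the edges. Node $i$ then outputs $\hat x_{k,i}$.

Messages, packets and estimates are arbitrary functions of the data received so far. The graph and the delivery history are known everywhere. The schedule may be randomized and may depend on all earlier deliveries. As in [1], it does not depend on the noises. The cost is
$$J=\limsup_{T\to\infty}\frac1{TN}\sum_{k=1}^T\sum_{i=1}^N\mathbb E\|\hat x_{k,i}-x_{k,i}\|^2 .$$
The transmission charge of [1] adds at most a constant per node and is omitted.

**Definition 1.** A coupling $\mu$ is *$(h,d)$-tolerable* if there is $B<\infty$ such that every graph in $\mathcal G_d$ admits an $h$-exchange protocol with $J\le B$.

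**Problem 1.** Determine the tolerable couplings.

Throughout, write
$$\beta=1-\lambda\phi,\qquad \Lambda=\psi(\beta)\,d\,\mu^2\rho(G)^2 .$$

## 3 Main Results

Problem 1 is first reduced to estimating the probability that a disturbance goes unreported. The lower bound and the matching protocol follow, and then the effect of a second exchange.

### 3.1 Reformulation

Consider a disturbance that enters the state of node $j$ at step $k-t$. News of it can reach node $i$ by step $k$ only through a packet sent by a sensor $v$ at a step $k-t+s$, where $(s,v)$ belongs to
$$\mathcal D_t(j,i)=\{(s,v):\ 0\le s<t,\ \operatorname{dist}(j,v)\le s,\ \operatorname{dist}(v,i)\le h(t-s)\}.$$
Call $(t,j)$ *missed* at $(k,i)$ if none of these packets is delivered. Let $P_{t,j}$ be the probability of this event, and put
$$\mathcal E_{k,i}=\sum_{t=0}^{k-1}\sum_{j=1}^N P_{t,j}\|F^t_{ij}\|_F^2 .$$

**Lemma 1.** Fix a graph in $\mathcal G_d$ and a schedule. Every protocol with this schedule satisfies $\mathbb E\|\hat x_{k,i}-x_{k,i}\|^2\ge\underline\sigma\,\mathcal E_{k,i}$. Under Assumption 1, some protocol with this schedule satisfies $\mathbb E\|\hat x_{k,i}-x_{k,i}\|^2\le c(1+\mathcal E_{k,i})$ for all $k$ and $i$.

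Lemma 1 is proved in Appendix A. For a network with one node, it gives $\mathcal E_{k,1}\ge\sum_{t<k}(1-\lambda)^t\rho(A)^{2t}$. The following condition is therefore necessary for any coupling to be tolerable.

**Assumption 2.** $(1-\lambda)\rho(A)^2<1$.

### 3.2 Feasibility Limit with One Exchange

**Theorem 1.** For each $\delta\in(0,1)$ there is $d_0=d_0(\delta,\lambda,\phi)$ with the following property. If $d\ge d_0$ and $(1-\delta)\Lambda>1$, then $\mathcal G_d$ contains arbitrarily large graphs on which every one-exchange protocol has
$$J\ge cN^{\alpha},\qquad \alpha=\frac{\ln((1-\delta)\Lambda)}{4\ln(2d)}>0 .$$
The same bound holds on the undirected graphs, of degree at most $2d$, obtained by making every edge of these graphs bidirectional.

The proof is in Appendix B. It holds for all $A$ and $C$, even with noiseless measurements.

**Theorem 2.** Suppose that Assumption 1 holds.

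(a) For every $d$, the coupling $\mu$ is $(1,d)$-tolerable if
$$\psi(\beta)\,\rho(A\otimes A+d\mu^2\,G\otimes G)<1 .$$
It suffices to schedule a uniformly random set of $M$ sensors at each step.

(b) Suppose also that Assumption 2 holds and that $\rho(G)>0$. For each $\delta\in(0,1)$ there is $d_1$ such that, for $d\ge d_1$, every $\mu$ with $\Lambda\le1-\delta$ is $(1,d)$-tolerable.

The proof is in Appendix C. The schedule in (b) is random, except for a small share of slots reserved for the nodes that have waited longest. Letting $\delta\to0$ in the two theorems gives the limit.

**Corollary 1.** Suppose that Assumptions 1 and 2 hold and that $\rho(G)>0$. The supremum $\mu^*(d)$ of the $(1,d)$-tolerable couplings satisfies
$$\lim_{d\to\infty}\sqrt d\,\mu^*(d)=\frac{1}{\rho(G)\sqrt{\max_{w\in\mathbb Z_+}w(1-\lambda\phi)^w}} .$$
If only undirected graphs are admitted, the lower and upper limits lie between this number and $\sqrt2$ times it.

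**Remark 1.** With one exchange, news of a disturbance cannot overtake its front. The front must be reported by a sensor at the moment it passes. Suppose that it travels through groups of $w$ parallel nodes. Its contributions then add coherently, so the total energy reaching a node grows by a factor of about $dw\mu^2\rho(G)^2$ per step. Each group fails to report it with probability about $\beta^w$. The worst group size gives $\psi(\beta)$.

For $\lambda\phi\ge1/2$ the worst size is $w=1$. As $\lambda\phi\to0$ it is about $1/(\lambda\phi)$, and the limit in Corollary 1 behaves as $\sqrt{e\lambda\phi}/\rho(G)$.

**Remark 2.** The limit does not involve $A$, and it involves the links only through their throughput $\lambda\phi$. When $A=0$, Theorem 2(a) shows that blind random scheduling attains it. Optimizing the schedule, for instance through the Markov decision process of [1], cannot raise it.

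### 3.3 Effect of a Second Exchange

**Theorem 3.** Suppose that Assumptions 1 and 2 hold. There is $\mu_0>0$, independent of $d$, such that every $\mu\le\mu_0$ is $(2,d)$-tolerable for all $d$. If $\lambda=1$, every $\mu$ is $(2,d)$-tolerable for all $d$.

The proof is in Appendix D. For $\lambda<1$ and $\rho(G)>0$, more exchanges cannot improve this order. Indeed, for two mutually coupled nodes $P_{t,j}\ge(1-\lambda)^{2t}$, so Lemma 1 requires $(1-\lambda)\rho(A+\mu G)<1$ for every $h$.

**Remark 3.** Let $\lambda=1$ and $\phi<1$, and let $C$ have full column rank. Round-robin scheduling keeps all holding times bounded, so the cost index of [1] is $O(N)$ for every $\mu$. By Theorem 1, no one-exchange protocol can deliver this performance when $d$ is large and $\Lambda$ exceeds one by a fixed margin. Additional exchanges are therefore essential to the recomputation in [1]. By Theorem 3, a single additional exchange restores a total error of $O(N)$.

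## 4 Numerical Example

Take the data of [1, Case 1]:
$$A=\begin{bmatrix}1.1&0.5\\0&0.9\end{bmatrix},\qquad C=G=I,\qquad \lambda=0.8,\qquad \phi=0.5,$$
and allow any graph in $\mathcal G_d$. Then $\beta=0.6$, and $\psi(\beta)=0.72$ is attained at $w=2$. Assumptions 1 and 2 hold.

With $U$ symmetric and $\lceil N/M\rceil=2$, condition (1) reads $1.690(1+\mu)+d^2(\mu+\mu^2)<\sqrt5$. Theorem 2(a) reads $0.72(1.21+d\mu^2)<1$. The resulting bounds on $\mu$ are approximately as follows.

| | $d=1$ | $d=10$ | $d=100$ |
|---|---|---|---|
| Condition (1) | $0.19$ | $5.3\times10^{-3}$ | $5.5\times10^{-5}$ |
| Theorem 2(a) | $0.42$ | $0.13$ | $0.042$ |

The protocol behind the second row uses one exchange per step, but longer messages than that of [1]. By Corollary 1, the best that any one-exchange protocol can do is $\mu^*(d)\sim1.18/\sqrt d$.

## 5 Conclusion

Under Assumptions 1 and 2, and for $\rho(G)>0$, the largest coupling compatible with a size-independent error and one exchange per step was determined asymptotically in the degree. It is of order $d^{-1/2}$, and a second exchange removes the dependence on the degree. The exact limit for a fixed degree, the exact constant for undirected graphs, and the limit for messages of bounded size were not determined.

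## Appendices

Two results of Hoeffding [14] are used.

- **(H1)** A sum of $D$ independent Bernoulli variables deviates from its mean by at least $\varepsilon D$ in a given direction with probability at most $e^{-2\varepsilon^2D}$.
- **(H2)** For a continuous convex function $f$, the expectation of $f$ at the sum of a sample drawn without replacement from a finite population is at most its expectation for a sample drawn with replacement.

### A Proof of Lemma 1

Condition on the deliveries and on the protocol's own randomness. Both are independent of the noises. By (2),
$$x_{k,i}=\sum_{t<k}\sum_jF^t_{ij}\,\omega_{k-t-1,j}.$$

The dynamics and the sensor messages each advance one edge per step. By induction on $s$, neither the state of node $v$ nor the data of sensor $v$ at step $k-t+s$ depends on $\omega_{k-t-1,j}$ unless $\operatorname{dist}(j,v)\le s$. A packet sent by sensor $v$ at that step can affect $\hat x_{k,i}$ only if it is delivered, $s<t$, and $\operatorname{dist}(v,i)\le h(t-s)$.

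Hence $\hat x_{k,i}$ is a function of the noises other than the $\omega_{k-t-1,j}$ with $(t,j)$ missed. The missed noises are independent of all the others and have mean zero. The conditional error is thus at least $\underline\sigma\sum_{\text{missed}}\|F^t_{ij}\|_F^2$, and taking expectations proves the lower bound.

For the upper bound, let the sensors run (3). Let every message and packet carry all the labeled innovations $\iota_{l,j}$ known to its sender. Node $i$ then knows $\iota_{k-t,j}$ whenever $(t,j)$ is not missed, and it outputs
$$\hat x_{k,i}=\sum_{(t,j)\ \text{not missed}}F^t_{ij}\,\iota_{k-t,j}.$$
With $e=\tilde x-x$, this gives
$$\hat x_{k,i}-x_{k,i}=e_{k,i}-\sum_{\text{missed}}F^t_{ij}\,\iota_{k-t,j}.$$
Assumption 1 yields
$$e_{k+1,i}=(I-KC)(Ae_{k,i}-\omega_{k,i})+K\nu_{k+1,i},\qquad \iota_{k+1}=e_{k+1}-Fe_k+\omega_k .$$
Since $\rho((I-KC)A)<1$ and $\|F\|_2\le\|A\|_2+\mu d\|G\|_2$, the linear map from the noise sequence to $(e,\iota)$ has $\ell^2$ gain at most $c$. So $\mathbb E\|e_{k,i}\|^2\le c$, and the joint covariance of any finite set of innovations is at most $cI$. The conditional error is therefore at most $c\big(1+\sum_{\text{missed}}\|F^t_{ij}\|_F^2\big)$. ∎

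### B Proof of Theorem 1

Let $w$ attain $\psi(\beta)$. Choose $\varepsilon\in(0,1/6)$ so small that
$$\theta:=\beta^w-(w+4)\varepsilon\quad\text{satisfies}\quad(1-2\varepsilon)\theta\ge(1-\delta)\beta^w .$$
Put $b=\lceil w^2/\varepsilon\rceil$ and $D=\lfloor(1-\varepsilon)d/w\rfloor$. Take $d_0$ so large that, for $d\ge d_0$,
$$Dw\ge(1-2\varepsilon)d,\qquad \varepsilon^3D\ge b+2,\qquad b^2/(\varepsilon^2d)\le\varepsilon/8 .$$
Let $N=bp$ with $p$ large, and put $T=\lfloor\ln N/(4\ln(2d))\rfloor$.

**Part 1: The graph.** Split the nodes into $p$ blocks of size $b$. Each block independently draws $D$ *tickets*. A ticket consists of a uniformly random block, called its *origin*, and $w$ nodes drawn from the origin uniformly with replacement.

Call a block *bad* if it is the origin of one of its own tickets, or if one of its nodes occurs in more than $d/b$ tickets. *Keep* a ticket if its origin is not bad and its $w$ nodes are distinct. For each kept ticket of a block $B$, draw an edge from each of its $w$ nodes to each node of $B$.

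This graph has no self-loops. Its in-degrees are at most $Dw\le d$, and its out-degrees are at most $b(d/b)=d$. Let $\mathcal H$ be the undirected multigraph on the blocks in which each kept ticket joins its owner to its origin. The degrees of $\mathcal H$ are at most $D+d\le2d$.

For a set $V$ of blocks and a set $\Gamma$ of nodes, call a ticket *$(V,\Gamma)$-good* if its origin is in $V$ and its nodes are distinct and outside $\Gamma$. For large $p$, the following three properties hold together with positive probability.

**(P1)** *Whenever $|V|\ge(1-2\varepsilon)p$ and $|\Gamma|\le(\lambda\phi+\varepsilon)N$, at most $\varepsilon p$ blocks have fewer than $\theta D$ tickets that are $(V,\Gamma)$-good.*

Fix $V$ and $\Gamma$. By Jensen's inequality over the origin, a ticket avoids $\Gamma$ with probability at least $(1-|\Gamma|/N)^w\ge\beta^w-w\varepsilon$. Its origin is outside $V$ with probability at most $2\varepsilon$, and it repeats a node with probability at most $w^2/b\le\varepsilon$. So it is good with probability at least $\theta+\varepsilon$.

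By (H1), each block has too few good tickets with probability at most $e^{-2\varepsilon^2D}$, independently of the other blocks. A union bound over $V$, $\Gamma$ and the set of exceptional blocks shows that (P1) fails with probability at most $2^{(b+2)p}e^{-2\varepsilon^3Dp}$, which tends to zero.

**(P2)** *At most $\varepsilon p$ blocks are bad.*

The number of tickets containing a given node is binomial with mean at most $Dw/b\le(1-\varepsilon)d/b$. By Chebyshev's inequality, it exceeds $d/b$ with probability at most $b/(\varepsilon^2d)$. A block is thus bad with probability at most $b^2/(\varepsilon^2d)+D/p\le\varepsilon/4$. By Markov's inequality, (P2) fails with probability at most $1/4$.

**(P3)** *All but $\varepsilon p$ blocks are clean, meaning that no cycle of $\mathcal H$ of length at most $2T$ lies within distance $T$ of them.* Two parallel edges count as a cycle.

The expected number of cycles of length $\ell$ is at most $p^\ell(2D/p)^\ell\le(2d)^\ell$. At most $4T(2d)^T$ blocks lie within distance $T$ of one cycle of length at most $2T$. The expected number of blocks that are not clean is therefore at most $8T(2d)^{3T}\le8TN^{3/4}=o(p)$. So (P3) fails with probability tending to zero.

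Fix a graph with these three properties.

**Part 2: Many fronts survive every schedule.** Fix a protocol and a step $k>T$. For $0\le s<T$, let $\Gamma_s$ be the set of sensors whose packets of step $k-T+s$ are delivered. Whatever the schedule, $|\Gamma_s|$ is stochastically dominated by a binomial variable with parameters $M$ and $\lambda$. By (H1), for large $N$, the event
$$|\Gamma_s|\le(\lambda\phi+\varepsilon)N\quad\text{for all }0\le s<T$$
has probability at least $1/2$. Work on this event.

Let $V_0$ be the set of blocks that are not bad. Let $V_{s+1}$ consist of the blocks in $V_0$ that have at least $\theta D$ tickets that are $(V_s,\Gamma_s)$-good. By (P1), (P2) and induction, $|V_s|\ge(1-2\varepsilon)p$ for all $s\le T$. Property (P1) covers all pairs $(V,\Gamma)$, so it does not matter that the sets $\Gamma_s$ are chosen adaptively. All the good tickets used here are kept.

By (P3), at least $p/2$ blocks of $V_T$ are clean. Fix one, $B_T$, and a node $i\in B_T$. Following good tickets backwards produces at least $(\theta D)^T$ chains $(S_0,\dots,S_{T-1})$. In each chain, $S_s$ is a ticket of $B_{s+1}$ with origin $B_s\in V_s$, and its nodes avoid $\Gamma_s$.

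**Part 3: The error.** Consecutive tickets of a chain have different owners, so a chain is a non-backtracking walk in $\mathcal H$. Since $B_T$ is clean, it is the only non-backtracking walk of length at most $T$ between $B_0$ and $B_T$. In particular, different chains have different blocks $B_0$.

Every path of the network projects to a walk in $\mathcal H$. Hence, for each node $j$ of $S_0$, we have $\operatorname{dist}(j,i)=T$, and the shortest paths are exactly
$$(j,v_1,\dots,v_{T-1},i),\qquad v_s\in S_s .$$
This remains true when the edges are made bidirectional. It has two consequences. First,
$$F^T_{ij}=w^{T-1}\mu^TG^T,$$
where the superscripts are powers. Second, for $h=1$, every $(s,v)\in\mathcal D_T(j,i)$ has $v\in S_s$, so $(T,j)$ is missed.

Each chain supplies $w$ such nodes $j$, and $\|G^T\|_F\ge\rho(G)^T$. Therefore
$$\sum_{j:\ (T,j)\text{ missed}}\|F^T_{ij}\|_F^2\ \ge\ \frac1w\big(\theta Dw^2\mu^2\rho(G)^2\big)^T\ \ge\ \frac1w\big((1-\delta)\Lambda\big)^T .$$
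With probability at least $1/2$, this holds for at least half of the nodes $i$. By Lemma 1, $J\ge\frac{\underline\sigma}{4w}\big((1-\delta)\Lambda\big)^T\ge cN^\alpha$. ∎

### C Proof of Theorem 2

By Lemma 1, it suffices to bound $\mathcal E_{k,i}$ uniformly.

**Part 1: Walk estimates.** These hold for every $h\ge1$. A *walk* of length $|\pi|=t$ is a sequence $\pi=(v_0,\dots,v_t=i)$ in which each step either *stays* at a node or *moves* along an edge. Its weight $W(\pi)$ is the ordered product of a factor $A$ for each stay and $\mu G$ for each move. Then $F^t_{ij}$ is the sum of the weights of the walks of length $t$ from $j$.

Write $P(\pi)=P_{t,v_0}$ and $\mathcal D(\pi)=\mathcal D_t(v_0,i)$. Let $\kappa(\pi)$ be the number of distinct nodes of $\pi$. For a family $\mathcal P$ of walks, let $\mathcal E(\mathcal P)$ be $\mathcal E_{k,i}$ with each $F^t_{ij}$ replaced by the sum over the walks in $\mathcal P$ only. By the triangle inequality, $\sqrt{\mathcal E(\cdot)}$ is subadditive over disjoint families. In particular,
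$$\sqrt{\mathcal E(\mathcal P)}\le\sum_{\pi\in\mathcal P}\|W(\pi)\|_F\sqrt{P(\pi)} . \tag{4}$$

Let $w_s$ be the number of nodes $v$ with $(s,v)\in\mathcal D_t(j,i)$. Every walk of length $t$ from $j$ has $(s,v_s)\in\mathcal D_t(j,i)$ for all $s<t$. So there are at most $\prod_{s<t}w_s$ such walks. If $P_{t,j}\le\gamma^{|\mathcal D_t(j,i)|}=\prod_{s<t}\gamma^{w_s}$ for all $(t,j)$, the Cauchy–Schwarz inequality and $w_s\gamma^{w_s}\le\psi(\gamma)$ give
$$\mathcal E(\mathcal P)\le\sum_{\pi\in\mathcal P}\psi(\gamma)^{|\pi|}\|W(\pi)\|_F^2 . \tag{5}$$

Finally, the set of nodes visited by a walk can be built from $i$ by repeatedly adding an in-neighbor of a node already chosen. There are at most $(\kappa d)^\kappa$ such sets of size $\kappa$. Hence, in any induced matrix norm $\|\cdot\|_*$,
$$\sum_{|\pi|=t,\ \kappa(\pi)=\kappa}\|W(\pi)\|_*\le(\kappa d)^\kappa\big(\|A\|_*+\kappa\mu\|G\|_*\big)^t . \tag{6}$$

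**Part 2: Proof of (a).** Suppose that a uniformly random set of $M'$ sensors transmits. Let $Z$ be the number of them among $u$ given sensors. By (H2), none of these $u$ sensors delivers with probability
$$\mathbb E(1-\lambda)^Z\le(1-\lambda M'/N)^u ,$$
where the case $\lambda=1$ follows by continuity. With $M'=M$ and independent steps, this gives $P_{t,j}\le\beta^{|\mathcal D_t(j,i)|}$.

A given pattern of stays and moves, with $\ell$ moves, is shared by at most $d^\ell$ walks. Thus (5) yields
$$\mathcal E_{k,i}\le\sum_{t\ge0}\psi(\beta)^t\operatorname{Tr}\mathcal L^t(I),\qquad \mathcal L(X)=AXA^\top+d\mu^2GXG^\top .$$
The series converges under the condition in (a).

**Part 3: A mixed schedule.** Fix an integer $g>2/\phi$, and split the nodes into $\lceil N/g\rceil\le M$ groups of size at most $g$. At each step, *designate* in each group a sensor whose last delivery is the oldest. Schedule the designated sensors together with an independent, uniformly random set of $M'=M-\lceil N/g\rceil$ sensors. The two sets may overlap.

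If $N\ge g$, then $M'/N\ge\phi-2/g$. As in Part 2,
$$P_{t,j}\le\beta_g^{|\mathcal D_t(j,i)|},\qquad \beta_g:=1-\lambda(\phi-2/g)<1 . \tag{7}$$

Now let $N$ be arbitrary, and suppose that node $i$ receives nothing during $u$ consecutive steps. Once another member of its group has delivered in this period, that member is not designated again in the period. So fewer than $g$ of the group's $u$ designated transmissions succeed. These outcomes are independent Bernoulli variables, and the probability of this is at most $c\bar q^{\,u}$ for any fixed $\bar q>1-\lambda$.

If $\kappa(\pi)\le L$, then $\operatorname{dist}(v_0,i)<L$, and $\mathcal D(\pi)$ contains $(s,i)$ for all $L\le s<t$. Hence $P(\pi)\le c\bar q^{\,t}$, with $c$ depending on $g$, $L$ and $\bar q$. By (4) and (6),
$$\mathcal E(\{\pi:\kappa(\pi)\le L\})\le c\quad\text{whenever}\quad(1-\lambda)\big(\|A\|_*+L\mu\|G\|_*\big)^2<1 . \tag{8}$$

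**Part 4: Proof of (b).** Choose $g$ so large that $(1-\delta)\psi(\beta_g)<\psi(\beta)$. Then $\Lambda\le1-\delta$ implies
$$\psi(\beta_g)\,d\mu^2\rho(G)^2<1 . \tag{9}$$
By Assumption 2, there is an induced norm with $(1-\lambda)\|A\|_*^2<1$.

Since $\rho(G)>0$, the couplings in question satisfy $\mu=O(d^{-1/2})$ uniformly. We can therefore choose an integer $L\ge g$, with $L=O(\ln d)$, such that
$$\beta_g^{L/8}\big(\|A\|_*+\mu d\|G\|_*\big)<1 . \tag{10}$$
Then $L\mu\to0$ as $d\to\infty$, so the condition in (8) holds for all $d\ge d_1$, for a suitable $d_1$. Split the walks into three families. The last two are empty unless $N>L\ge g$, so (7) applies to them.

*Walks with $\kappa(\pi)\le L$.* These are bounded by (8).

*Walks with $\kappa(\pi)>L$ and more than $L$ stays.* Write $\kappa=\kappa(\pi)$ and $j=v_0$. A node $v$ of the walk occurs in $\mathcal D(\pi)$ for at least $t-\operatorname{dist}(j,v)-\operatorname{dist}(v,i)$ values of $s$. The sum of the two distances is at most $2\kappa$. It is also at most the number of moves, which is less than $t-L$.

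If $\kappa\le t/4$, the first bound gives $|\mathcal D(\pi)|\ge\kappa t/2$. If $\kappa>t/4$, the second gives $|\mathcal D(\pi)|\ge\kappa L$. In both cases $|\mathcal D(\pi)|\ge Lt/4$. By (4), (7) and (10), this family has
$$\sqrt{\mathcal E}\le c\sum_{t\ge0}\Big(\beta_g^{L/8}\big(\|A\|_*+\mu d\|G\|_*\big)\Big)^t<\infty .$$

*Walks with $\kappa(\pi)>L$ and at most $L$ stays.* By (9), there is an induced norm $\|\cdot\|_\circ$ with $\xi:=\psi(\beta_g)d\mu^2\|G\|_\circ^2<1$. By (5) and (7), this family has
$$\mathcal E\le c\sum_{a=0}^L\big(\psi(\beta_g)\|A\|_\circ^2\big)^a\sum_{t\ge a}\binom ta\xi^{\,t-a}<\infty .$$

None of the three bounds depends on the graph, on $k$ or on $i$. ∎

### D Proof of Theorem 3

Use the mixed schedule of Appendix C with a fixed $g>2/\phi$, and a norm with $(1-\lambda)\|A\|_*^2<1$.

Consider a walk $\pi$ of length $t$ from $j$, with $\kappa$ distinct nodes. Number these nodes $0,\dots,\kappa-1$ in the order of their first visits. The node $v$ with number $\ell$ satisfies $\operatorname{dist}(j,v)\le\ell$ and $\operatorname{dist}(v,i)\le t-\ell$. For $h=2$, it occurs in $\mathcal D(\pi)$ for at least
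$$t-\operatorname{dist}(j,v)-\tfrac12\operatorname{dist}(v,i)\ \ge\ \tfrac12(t-\ell)$$
values of $s$. Summing over $\ell$ and using $\kappa-1\le t$ gives
$$|\mathcal D(\pi)|\ge\kappa t/4 . \tag{11}$$

Fix $\bar\mu>0$. Choose $L\ge g$, independently of $d$, such that
$$\beta_g^{\kappa/16}\big(\|A\|_*+\kappa\bar\mu\|G\|_*\big)\le1\quad\text{for all }\kappa>L .$$
For $\mu\le\bar\mu$, it follows from (4), (6), (7) and (11) that the walks with $\kappa(\pi)>L$ have
$$\sqrt{\mathcal E}\le c\sum_{\kappa>L}(\kappa d)^\kappa\sum_{t\ge\kappa-1}\beta_g^{\kappa t/16}<\infty .$$

The remaining walks are bounded by (8), provided that $(1-\lambda)(\|A\|_*+L\mu\|G\|_*)^2<1$. With $\bar\mu=1$, this holds for all $\mu$ up to some $\mu_0\in(0,1]$ that does not depend on $d$. If $\lambda=1$, it holds for every $\mu$, and $\bar\mu$ is arbitrary. Lemma 1 completes the proof. ∎
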